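# Testing Equivalence of Distributions When Some of Them Are Faulty

Claude

*Autonomous unpublished manuscript*

**Abstract:** Levi, Ron and Rubinfeld showed that testing whether $m$ distributions over $[n]$ are identical takes far fewer samples than examining them one at a time. We ask how much of this saving survives if the tester must also accept when up to $b$ of the distributions are arbitrary. In their uniform sampling model, for a fixed distance parameter and $n\ge m$, the answer is
$$n^{2/3}m^{1/3}+\sqrt{\frac{mnb}{\log b}}+\frac{(nb)^{2/3}}{\log b}.$$
Our upper and lower bounds agree up to a constant factor, except near the crossover between the first term and the other two, where a logarithmic gap remains. When $m$ is much larger than $n$, there is a threshold at $b=\Theta(m/n)$. Below it the faults cost nothing, and above it the complexity rises from $\sqrt{mn}$ to $m^{1-o(1)}$ or more. We also determine the dependence on the distance parameter when it is at least $n^{-1/4}$.

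**Key words and phrases:** property testing, collections of distributions, outliers, moment matching

## 1 Introduction

Data often comes from many sources, and a basic question is whether all the sources behave alike. Levi, Ron and Rubinfeld [11] formalized this as testing *equivalence* of distributions $D_1,\dots,D_m$ over $[n]$. In their *uniform sampling model*, a sample is a pair $(i,j)$, where $i$ is uniform in $[m]$ and $j$ is drawn from $D_i$. They showed that about $n^{2/3}m^{1/3}+\sqrt{mn}$ samples are necessary and sufficient. For large $m$ this is too little to examine any one source, so the tester has to add up weak evidence from all of them.

One of their motivating examples is a large network of sensors. In such a network a few sensors will be broken, and we would like to know whether the others agree. A sum of weak evidence cannot tell us this, since one broken sensor may contribute more to the sum than widespread disagreement does. In this work we determine the cost of telling these two situations apart.

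### 1.1 Our contributions

#### 1.1.1 The problem

Let $\mathcal P_b$ be the property that at least $m-b$ of the distributions are identical. Their common value is unknown. The remaining distributions, which we call *faulty*, are arbitrary. Thus $\mathcal P_0$ is equivalence.

A *$b$-fault-tolerant tester* accepts collections in $\mathcal P_b$ and rejects collections that are $\varepsilon$-far from $\mathcal P_0$, each with probability at least $2/3$. Members of $\mathcal P_b$ are $(2b/m)$-close to $\mathcal P_0$. Hence, for $b\le\varepsilon m/4$, this is the problem of testing $\mathcal P_b$, up to a factor of two in $\varepsilon$.

Throughout, $c$ is a sufficiently small absolute constant, and we assume
$$\varepsilon\le c,\qquad 3\le b\le c\,\varepsilon m,\qquad n\ge\max\{\varepsilon^{-4},\ln^3 b\}.\tag{1.1}$$

#### 1.1.2 Fault-tolerant testing in the sampling model

Define
$$S(x)=\frac{\sqrt{xn}}{\varepsilon^2}+\frac{n^{2/3}x^{1/3}}{\varepsilon^{4/3}},\qquad F(\ell)=\frac1\varepsilon\sqrt{\frac{mnb}{\ell}}+S\!\left(\frac{b^2}{\ell^3}\right),\qquad \kappa=\frac{nb}{\varepsilon^2m},$$
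and write $F=F(\ln b)$. Without faults, the sample complexity is $\Theta(S(m))$ [7]. We show that $F$ is the price of the faults, and that $\kappa$ governs whether this price has to be paid.

**Our algorithm.** For every $1\le\ell\le\ln b$, we give a tester that uses $O(S(me^\ell)+F(\ell))$ samples. If $\kappa\le c$, then $O(S(m))$ samples suffice (Theorem 5.1).

The tester does not identify the faulty distributions. It pairs the distributions at random and gives each pair a score. The expected score is zero for an equal pair and at most one for *every* pair, yet it responds sharply to small differences.

**Matching lower bounds.** For an absolute constant $C$, we prove a lower bound of $\Omega(S(m)+F)$ whenever $\kappa\ge C\ln^3b$ (Theorem 4.1). This condition always holds when $n\ge m$. Under it, the sample complexity is

* $\Theta(F)$ if $F\ge b^\delta S(m)$ for a fixed $\delta\in(0,1]$, by taking $\ell=\max\{1,\delta\ln b\}$;
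* $\Theta(S(m))$ if $F\ln^{3/2}b\le S(m)$, by taking $\ell=1$;
* within a factor $O(\ln^{3/2}b)$ of $S(m)+F$ in all cases.

Assuming only $\kappa\ge C$, we prove a lower bound of $\Omega(m\,b^{-C/\kappa^{1/4}})$ (Theorem 3.1). This is $m^{1-o(1)}$ as soon as $\kappa\to\infty$.

#### 1.1.3 Implications of our results

In this subsection $\varepsilon$ is fixed.

*A constant fraction of faults.* If $b$ is a small constant fraction of $m$, and $n$ is at least a large constant times $\log^3m$, then the sample complexity is
$$\Theta\left(m\sqrt{\frac n{\log m}}+\frac{(mn)^{2/3}}{\log m}\right).\tag{1.2}$$
In the query model of [11], where the tester chooses $i$, the same faults are free: it suffices to compare a constant number of random pairs.

*The number of free faults.* For $n\ge m$, one can tolerate $\min\{\sqrt m,(n/m)^{1/3}\}$ faults at a constant-factor cost, and up to logarithmic factors no more. For $m\gg n$, the corresponding number is $\Theta(m/n)$. For $m=n$, it is only $\Theta(1)$.

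*A correction.* Theorems 6.11 and 6.13 of [11] state that collections within distance $O(1/(\sqrt n\log n))$ of equivalence can be accepted, using $\tilde O(n)$ samples when $m=n$. This radius is too large. For $m=n$ and $b=n^{0.4}$, members of $\mathcal P_b$ lie within it, but Theorem 3.1 requires $\Omega(n^{1.2}/\sqrt{\log n})$ samples. The proofs in [11] call subroutines on domains of size up to $mn$, so the $\sqrt n$ in the radius should apparently be $\sqrt{mn}$. The results of [11] on exact equivalence are unaffected.

### 1.2 Other related work

Diakonikolas and Kane [7] found the exact complexity of testing $\mathcal P_0$, and we use their technique of splitting domain elements. We know of no earlier study of $\mathcal P_b$ for $b>0$. For fixed $\varepsilon$, the tolerant closeness tester of Canonne, Jain, Kamath and Li [3], applied on $[m]\times[n]$, gives $\tilde O((mn)^{2/3}+nb)$ samples. Comparing random pairs with the tester of [6] gives $O(mn^{2/3})$.

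Kumar, Pote and Scarlett [10] study the recovery of a hidden partition into two classes of identical distributions. They show that locating a lone outlier takes $\Omega(m\sqrt n+(mn)^{2/3})$ samples, even adaptively, which is asymptotically more than (1.2). In learning from untrusted batches [12], the good sources are promised to agree, or nearly so. Here their agreement is the hypothesis being tested.

Logarithmic savings for symmetric properties go back to Valiant and Valiant [13]. Our use of Chebyshev polynomials and matched moments follows Wu and Yang [14]. The closest technical precedents concern Gaussian means. Carpentier and Verzelen [5] test sparsity. Carpentier, Delattre, Roquain and Verzelen [4] obtain a $\log^{3/2}$ gain under one-sided contamination by combining Chebyshev polynomials with an empirical Laplace transform, and we borrow this idea. Our new algorithmic ingredient is an exact analogue of that transform for two unknown discrete distributions (Lemma 5.3). Hiding light elements among heavy ones, as we do in Section 4, goes back to Batu et al. [1] and is also used in [11].

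### 1.3 Open problems and further research

Two gaps remain. One is the factor of at most $O(\log^{3/2}b)$ when $F$ and $S(m)$ are within a factor $b^{o(1)}$ of each other. The other is the precise shape of the transition for $\kappa$ between a constant and $\log^3b$. We also do not treat $\varepsilon<n^{-1/4}$, non-uniform weights, or faulty sources that choose their outputs adversarially.

### 1.4 Organization

Section 2 fixes notation. Sections 3 and 4 prove the lower bounds corresponding to the two terms of $F$. Section 5 presents the tester.

## 2 Preliminaries

A collection is *$\varepsilon$-far* if $\frac1m\sum_i\|D_i-D^*\|_1>\varepsilon$ for every distribution $D^*$. All testers work in the uniform sampling model. We write $\mathrm{poi}_a$ for the Poisson law with mean $a$, and $x_+=\max\{x,0\}$. Statistical distance is half the $\ell_1$ distance. From now on all implicit constants are absolute. By (1.1), we may assume that $n$ and $\varepsilon m$ exceed any given absolute constant.

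**Theorem 2.1** ([7]; see also [8, Appendix A])**.** *For $m,n\ge2$ and $\varepsilon$ below an absolute constant, testing $\mathcal P_0$ has sample complexity $\Theta(S(m))$.*

Each of our lower bounds constructs two random collections $\mathcal D^+$ and $\mathcal D^-$. The first is in $\mathcal P_b$ with probability at least $0.95$, and the second is $\varepsilon$-far with probability at least $0.95$. A tester's acceptance probabilities on them differ by more than $1/4$. It therefore suffices to show that the laws of their samples are at statistical distance at most $1/4$.

## 3 A lower bound based on repeated samples

We begin with the first term of $F$ and with the threshold in $\kappa$.

**Theorem 3.1.** *There is an absolute constant $C$ such that every $b$-fault-tolerant tester requires*

1. *$\Omega(\varepsilon^{-1}\sqrt{mnb/\ln b})$ samples if $\kappa\ge C\ln^3b$;*
2. *$\Omega(m\,b^{-C/\kappa^{1/4}})$ samples if $\kappa\ge C$.*

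**A high-level discussion.** Each $D_i$ is a Dirichlet perturbation of a common distribution, with a random strength $u_i\ge0$. In $\mathcal D^+$ most strengths are zero. In $\mathcal D^-$ most equal a small value $u_0$. The exceptional strengths are chosen so that the two laws of $u_i$ share many moments. The Dirichlet family passes holomorphically from mild perturbations to very spiky ones, so we only need to match moments of this one parameter.

### 3.1 Preliminaries concerning random collections

In this section and the next, $\gamma=b/(100m)$.

**Lemma 3.2.** *Let $L\ge1$ be an integer, let $u_0>0$, and put $R=L^2u_0/\gamma$. There are probability measures $\pi^+,\pi^-$ on $[0,R]$ with the same first $L$ moments such that*
$$\pi^+(\{0\})\ge1-\gamma,\qquad \pi^-(\{u_0\})\ge1-\gamma .$$
*Moreover, let $(P_u)_{u\in[0,R]}$ be distributions on a countable set. Suppose that each $P_u(y)$ extends holomorphically to a neighborhood of the disc $|z|\le8R$, and that $\sum_y|P_z(y)|\le e^L$ on this disc. Then*
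$$\Big\|\int P_u\,d\pi^+-\int P_u\,d\pi^-\Big\|_1\le\gamma e^{-L}.$$

*Proof.* By Markov's inequality for derivatives, every polynomial $p$ of degree at most $L$ satisfies
$$|p(u_0)-p(0)|\le\frac{2L^2u_0}{R}\max_{[0,R]}|p|=2\gamma\max_{[0,R]}|p|.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,R]$, of total variation at most $2\gamma$, with $\int p\,d\nu=p(u_0)-p(0)$ for all such $p$. Taking $p=1$ shows that its positive and negative parts have the same mass $w\le\gamma$. The measures
$$\pi^+=\frac{\delta_0+\nu_+}{1+w},\qquad \pi^-=\frac{\delta_{u_0}+\nu_-}{1+w}$$
satisfy the first assertion.

Since $u_0\le\gamma R$, their $k$th moments differ by at most $u_0^k+2\gamma R^k\le3\gamma R^k$. By Cauchy's formula, the $k$th Taylor coefficient of $P_z$ has $\ell_1$ norm at most $e^L(8R)^{-k}$. The distance is therefore at most $3\gamma e^L\sum_{k>L}8^{-k}\le\gamma e^{-L}$. □

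**Lemma 3.3.** *There is an absolute constant $c_1>0$ for which the following holds with $\alpha=c_1/\varepsilon^2$. Consider a Dirichlet law on at most $n$ coordinates, with at least $n/8$ parameters equal to $\alpha$ and parameter sum $\Sigma\in[2\alpha,n\alpha]$. Suppose that $D_1,\dots,D_m$ are independent, and that each is drawn from this law with probability at least $1/2$. Then the collection is $\varepsilon$-far with probability at least $0.99$.*

*Proof.* By (1.1) we may assume $\alpha\ge1$. A coordinate with parameter $\alpha$ has law $\mathrm{Beta}(\alpha,\Sigma-\alpha)$, which is log-concave. Its mean is $h=\alpha/\Sigma\in[1/n,1/2]$, and its variance is $h(1-h)/(\Sigma+1)\ge h^2/(4\alpha)$. The mean absolute deviation of a log-concave variable is at least an absolute constant times its standard deviation. Two independent draws from the Dirichlet law therefore have expected $\ell_1$ distance $\Omega(\alpha^{-1/2})$. Choose $c_1$ so that this is at least $24\varepsilon$.

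The $\lfloor m/2\rfloor$ variables $\|D_{2k-1}-D_{2k}\|_1$ are independent, lie in $[0,2]$, and have means at least $6\varepsilon$. Their sum has mean at least $2\varepsilon m$ and variance at most twice its mean. So it exceeds $\varepsilon m$ with probability $1-O(1/(\varepsilon m))$. By the triangle inequality, this sum is at most $\sum_i\|D_i-D^*\|_1$ for every $D^*$. □

### 3.2 Proof of Theorem 3.1

Put $u_0=1/(n\alpha)$, so that $R=100L^2/(c_1\kappa)$ in Lemma 3.2. Draw $u_1,\dots,u_m$ independently from a prior. If $u_i=0$, let $D_i$ be uniform. Otherwise draw $D_i$ from the Dirichlet law with all $n$ parameters equal to $1/(nu_i)$.

In both parts of the proof we will have $R\le1$. The prior for $\mathcal D^+$ will give $0$ mass at least $1-2\gamma$, and the prior for $\mathcal D^-$ will give $u_0$ mass at least $1-2\gamma$. Thus $\mathcal D^+\in\mathcal P_b$ with probability at least $0.98$ by Markov's inequality, and Lemma 3.3 applies to $\mathcal D^-$.

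Given $u_i=u$, a sequence of $T$ samples from $D_i$ follows the Pólya urn law [2]:
$$P^T_u(j_1,\dots,j_T)=\prod_{l=0}^{T-1}\frac{1/n+u\,|\{h\le l:j_h=j_{l+1}\}|}{1+lu}.\tag{3.1}$$
That is, sample $l+1$ copies an earlier sample with probability $lu/(1+lu)$, and is otherwise uniform.

Let $\delta(T)$ be the statistical distance between the mixtures of $P_u^T$ under the two priors. Since $u_0\le\gamma R\le\gamma$, the copying description gives $\delta(T)\le4\gamma+u_0T^2/2\le5\gamma T^2$ for $T\ge1$.

Suppose that the tester takes $mt$ samples. Given their indices, the outcomes from different sources are independent. The number $T$ of samples from a given source satisfies $k^2\Pr[T=k]\le k^2t^k/k!\le(6t/k)^k$. Hence, for every positive integer $T_0\ge12t$, the statistical distance between the two sample laws is at most
$$m\,\mathbb E\,\delta(T)\le m\max_{T\le T_0}\delta(T)+\frac b{20}\left(\frac{6t}{T_0}\right)^{T_0}.\tag{3.2}$$

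*Part 1.* Use the priors $\pi^\pm$ with $L=\lceil\ln b\rceil$, and put
$$T_0=\left\lfloor\sqrt{L/(16R)}\right\rfloor=\Theta\big(\sqrt{\kappa/L}\big).$$
For large $C$ we have $T_0\ge L$, and so $8RT_0\le1/2$. Let $T\le T_0$ and $|z|\le8R$. Then (3.1) has no pole at $u=z$, and summing absolute values one coordinate at a time gives
$$\|P_z^T\|_1\le\prod_{l<T}\frac{1+l|z|}{1-l|z|}\le\exp(3T^2|z|/2)\le e^L.$$
By Lemma 3.2, the first term of (3.2) is at most $1/100$. If $t\le T_0/20$, the second is at most $be^{-L}/20\le1/20$. Thus more than $mT_0/20=\Omega(m\sqrt{\kappa/\ln b})$ samples are required, which is the stated bound.

*Part 2.* Put $T_0=L=\lfloor(c_1\kappa/100)^{1/4}\rfloor$, which is positive for large $C$. Then $R\le L^{-2}$, so $Q(u)=\prod_{l<L}(1+lu)$ lies in $[1,2]$ on $[0,R]$. Use the priors proportional to $Q\,d\pi^+$ and $Q\,d\pi^-$. They have the required atoms, and their normalizing constants are equal because $\deg Q\le L$.

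For $T\le L$, each coordinate of $Q(u)P_u^T$ is a polynomial of degree at most $L$. Hence $\delta(T)=0$. If $t\le b^{-1/L}/12$, then (3.2) is at most $1/20$, and the bound follows. □

## 4 A lower bound based on heavy elements

The second term of $F$ arises because collisions within the common distribution act as noise.

**Theorem 4.1.** *If $\kappa\ge C\ln^3b$, with $C$ as in Theorem 3.1, then every $b$-fault-tolerant tester requires $\Omega(S(m)+F)$ samples.*

### 4.1 The construction

Let $0<t\le n$, and put $N=\min\{n,mt\}$, $a_0=t/n$ and $a_1=t/N$. Note that $a_0\le a_1\le1$. Create a $\mathrm{poi}_{n/4}$ number of *light* elements of weight $a_0$. Independently, create a $\mathrm{poi}_{N/4}$ number of *heavy* elements of weight $a_1$.

Fix strengths $u_1,\dots,u_m\ge0$. For each source $i$ and each element $j$, of weight $a$, draw $W_{ij}$ independently from the Gamma law with mean $a$ and scale $u_i$. If $u_i=0$, set $W_{ij}=a$. Let $D_i(j)$ be proportional to $W_{ij}$, and draw independent counts $Y_{ij}\sim\mathrm{poi}_{W_{ij}}$.

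As in [11], the *fingerprint* records, for each vector in $\mathbb N^m$, how many elements $j$ have $(Y_{1j},\dots,Y_{mj})$ equal to that vector.

**Lemma 4.2.** *Fix all strengths except one, and let $P_u$ be the law of the fingerprint when the remaining strength is $u$. Then $P_u$ extends holomorphically to a neighborhood of the disc $|z|\le1/8$, and $\|P_z\|_1\le\exp(O(N|z|^2))$ on this disc.*

*Proof.* A count with weight $a$ and strength $u$ has generating function
$$(1+u(1-w))^{-a/u}=\exp(aH_u(w)),\qquad H_z(w)=\sum_{k\ge1}\frac{z^{k-1}(w-1)^k}{k}.$$
Let $\nu_{a,z}$ be the coefficient sequence of $\exp(aH_z)$. The $\ell_1$ norm on coefficients is submultiplicative, and $w-1$ has norm $2$. Thus $\nu_{a,z}$ is holomorphic for $|z|<1/2$ and sums to one. For $a\le1$ and $|z|\le1/4$, it satisfies $\|\nu_{a,z}-\delta_0\|_1\le e^{4a}-1=O(a)$. Cauchy's estimates now give, for $|z|\le1/8$,
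$$\|\nu_{a,z}-\mathrm{poi}_a-z\nu_a'\|_1=O(a|z|^2),\qquad \nu_a'(k)=\mathrm{poi}_a(k)\,\frac{(k-a)^2-k}{2a}.\tag{4.1}$$

For $Y\sim\mathrm{poi}_a$ we have $\mathbb E((Y-a)^2-Y)^2=2a^2$. Therefore
$$\sum_k\frac{\nu_a'(k)^2}{\mathrm{poi}_a(k)}=\frac12,\qquad \sum_{k\ne2}\frac{\nu_a'(k)^2}{\mathrm{poi}_a(k)}=O(a),\qquad |\nu_a'(2)|\le\frac a2.\tag{4.2}$$
The middle estimate holds because the term $k=2$ equals $e^{-a}(2-4a+a^2)^2/8=1/2-O(a)$.

Let $A_0$ and $A_1$ be the laws on $\mathbb N^{m-1}$ of the counts that a light and a heavy element receive from the other sources. The fingerprint entries are independent Poisson variables. At $z=u$, their means are
$$\Lambda_z(k,y)=\tfrac n4\,\nu_{a_0,z}(k)A_0(y)+\tfrac N4\,\nu_{a_1,z}(k)A_1(y).$$
For real $u\ge0$ we have $\nu_{a_1,u}=\nu_{a_0,u}*\nu_{a_1-a_0,u}$ and $\nu_{a,u}(0)\ge e^{-a}$. Since either $a_1=a_0$ or $a_1=1/m$, it follows that
$$A_1\ge e^{-m(a_1-a_0)}A_0\ge A_0/e.\tag{4.3}$$

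Let $\Lambda'$ be the derivative of $\Lambda_z$ at zero, and put $I=\sum\Lambda'^2/\Lambda_0$. Split $\Lambda'$ into its light and heavy parts, at the cost of a factor two in $I$. By (4.2), the heavy part contributes $O(N)$, and the light part with $k\ne2$ contributes $O(na_0)=O(t)$. For the light part with $k=2$, bound the denominator from below by its *heavy* part. By (4.3), the contribution is
$$O\left(\frac{(na_0)^2}{Na_1^2}\right)=O(N).$$
As $t\le N$, we conclude that $I=O(N)$.

For $p>0$ and complex $w$, we have $|p+w|\le p+\operatorname{Re}w+|w|^2/(2p)$. Together with (4.1) and $\sum\Lambda'=0$, this gives
$$\|\Lambda_z\|_1\le\|\Lambda_0\|_1+|z|^2I/2+O(t|z|^2)=\frac{n+N}4+O(N|z|^2).$$
A fingerprint $f$ has $P_z(f)=e^{-(n+N)/4}\prod_v\Lambda_z(v)^{f_v}/f_v!$. Summing absolute values over $f$ yields $\exp(\|\Lambda_z\|_1-(n+N)/4)$, as required. □

### 4.2 Proof of Theorem 4.1

By Theorems 2.1 and 3.1, it remains to prove a lower bound of $\Omega(s)$, where $s=c_2S(b^2/\ln^3b)$ and $c_2\le1/2$ is a small absolute constant. If $b<\sqrt m$, this follows from Theorem 2.1. Otherwise Theorem 3.1 already gives $\Omega(m\ln b)=\Omega(m\ln m)$. We may therefore assume that $t=s/m$ exceeds a large constant times $\ln m$. Also $t\le n$, since $S(m^2)\le2mn$ by (1.1).

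Use the construction with this $t$. Put $L=\lceil\ln b\rceil$ and $u_0=a_0/\alpha$, and draw the strengths independently from $\pi^+$ or from $\pi^-$. Since $N=\min\{n,s\}$, the definition of $S$ gives $s^2N\varepsilon^4/n^2\le4c_2^2b^2/\ln^3b$. Consequently
$$NR^2=N\left(\frac{100L^2s\varepsilon^2}{c_1nb}\right)^2=O(c_2^2L).$$
We have $N\ge t\ge L$. So for small $c_2$ we get $8R\le1/8$, and Lemma 4.2 gives $\|P_z\|_1\le e^L$ for $|z|\le8R$. Now change the priors of the sources one at a time, conditioning on the other strengths at each step. By Lemma 3.2, the two fingerprint laws are at distance at most $m\gamma e^{-L}\le0.01$.

With probability at least $0.99$, the numbers of light and heavy elements lie in $[n/8,n/2]$ and $[N/8,N/2]$, respectively. In that case, label the elements by a uniformly random injection into $[n]$. Otherwise define the collection arbitrarily.

On this event the total weight $\mu$ lies in $[t/4,t]$. All sources of strength zero have the same distribution. A source of strength $u_0$ has a Dirichlet distribution, with parameter $\alpha$ at each light element and parameter sum $\mu/u_0\in[\alpha n/4,\alpha n]$. By Markov's inequality and Lemma 3.3, $\mathcal D^+$ is in $\mathcal P_b$ and $\mathcal D^-$ is $\varepsilon$-far, each with overall probability at least $0.98$.

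Finally, the fingerprint suffices to simulate a tester that takes at most $s/100$ samples. Label the count vectors randomly, and list the occurrences for each source in random order. Given the collection and the list lengths, these are lists of independent samples from the $D_i$.

A list length $T$ satisfies $\mathbb E2^{-T}=(1+u_i/2)^{-\mu/u_i}\le e^{-t/10}$, with the limiting value at $u_i=0$. So $T\ge t/20$ except with probability $e^{-\Omega(t)}$. By a Chernoff bound, the tester needs at most $t/20$ samples from that source, except with probability $e^{-\Omega(t)}$. By a union bound over the sources, the simulation fails with total probability at most $0.02$ for either collection. The two sample laws are therefore at distance at most $0.05$. □

## 5 An algorithm for fault-tolerant testing in the sampling model

We now turn to the upper bound.

**Theorem 5.1.** *For every $1\le\ell\le\ln b$, there is a $b$-fault-tolerant tester that uses $O(S(me^\ell)+F(\ell))$ samples. If $\kappa\le c$, there is one that uses $O(S(m))$ samples.*

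**A high-level discussion.** To each pair of distributions we attach an unobserved random variable $\Delta\ge0$, which vanishes when the two are equal. A product formed from the collisions in the sample estimates $\mathbb Ee^{-a\Delta}$ without bias. Linear combinations of these products then estimate the mean of any polynomial in $e^{-a\Delta}$. We choose a polynomial that stays in $[0,1]$ but is very steep at $\Delta=0$. Boundedness limits the influence of the faults, and steepness gives the logarithmic savings.

### 5.1 The algorithm

**Lemma 5.2.** *For every integer $L\ge1$ there is a polynomial $\Phi(y)=\sum_{k=0}^L\phi_ky^k$ such that $\Phi(1)=0$, $\sum_k|\phi_k|\le6^L$, and*
$$\tfrac18\min\{1,L^2(1-y)\}\le\Phi(y)\le1\qquad(0\le y\le1).$$
*For $L=1$ it is $1-y$.*

*Proof.* Take $\Phi(y)=1-U_L(\sqrt y)^2/(L+1)^2$, where $U_L$ is the Chebyshev polynomial of the second kind. By its recurrence, the absolute coefficients of $U_L$ sum to at most $(1+\sqrt2)^L$, which gives the coefficient bound. For $y=\cos^2\varphi$ with $0\le\varphi\le\pi/2$,
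$$\Phi(y)=1-\frac{\sin^2((L+1)\varphi)}{(L+1)^2\sin^2\varphi}=\frac2{(L+1)^2}\sum_{k,l=0}^L\sin^2((k-l)\varphi).$$
Suppose that $L\varphi\le\pi/2$. Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, and $(k-l)^2$ has average $L(L+2)/6$, we get $\Phi(y)\ge L^2\varphi^2/8\ge L^2(1-y)/8$. Otherwise $L\ge2$ and $L\sin\varphi\ge\sqrt2$, so $\Phi(y)\ge1/2$. □

The algorithm has parameters $s$, $\beta$, an integer $L\ge1$, and $r\in(0,1]$. Put
$$t=s/m,\quad N=\min\{s,n\},\quad K=2000\,t^2/N,\quad\sigma=rL,\quad\theta=16r^2K.$$

A *batch* consists of a $\mathrm{poi}_s$ number of samples. Given a batch and a pair of sources, let $Y_j$ count the occurrences of element $j$ from these two sources. If $Y_j\ge2$, let $\xi_j=1$ when its first two occurrences come from the same source, and $\xi_j=-1$ otherwise. If $Y_j<2$, let $\xi_j=0$. For $0\le a\le1$, with the convention $0^0=1$, define
$$g_a(k)=1-(1-a)^{(k-1)_+},\qquad G(a)=\prod_j\big(1-\xi_j\,g_a(Y_j)\big).$$

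> **Fault-Tolerant-Equivalence-Test**
>
> 1. Take a $\mathrm{poi}_N$ number of samples. If element $j$ occurs $h_j$ times, split it into $1+h_j$ parts. Send each later occurrence of $j$ to a uniformly random part.
> 2. Form $\lfloor m/2\rfloor$ disjoint ordered pairs of sources, uniformly at random.
> 3. Take four batches. For each pair, let $V$ be the sum over these batches of $\sum_{j:\xi_j=-1}g_r(Y_j)^2$. Keep the pair if $V\le\theta$.
> 4. Take a fifth batch, and use it to give each kept pair the score $f=\sum_{k=0}^L\phi_k\,G(kr/L)$.
> 5. If the sum $Z$ of these scores exceeds $2\beta$, REJECT. Otherwise ACCEPT.

*Algorithm 1: Testing equivalence in the presence of faults.*

Step 1 is the splitting of [7], and it preserves $\ell_1$ distances. Step 3 serves only to control the variance.

### 5.2 The score of one pair

Condition on Steps 1 and 2, and fix a pair whose split distributions are $P$ and $Q$. Omitting elements with $P(j)=Q(j)=0$, put
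$$x_j=t(P(j)+Q(j)),\quad \rho_j=\frac{P(j)-Q(j)}{P(j)+Q(j)},\quad d=\|P-Q\|_1,\quad \omega=t^2\sum_jP(j)Q(j).$$
The variables $(Y_j,\xi_j)$ are independent across $j$. They satisfy $Y_j\sim\mathrm{poi}_{x_j}$, and $\mathbb E[\xi_j\mid Y_j]=\rho_j^2$ when $Y_j\ge2$. Also,
$$\sum_jx_j=2t,\qquad\sum_j|\rho_j|x_j=td,\qquad\sum_j(1-\rho_j^2)x_j^2=4\omega.\tag{5.1}$$

Let $B_j$ be Bernoulli with mean $\rho_j^2$, and let $\tau_j$ be exponential with mean one, all independent. Define
$$\Delta=\sum_jB_j\,(x_j-\tau_j)_+,\qquad v=\sum_j(1-\rho_j^2)\,\mathbb E[g_r(Y_j)^2].$$

**Lemma 5.3.** *For $0\le a\le r$ we have $\mathbb E[G(a)]=\mathbb E[e^{-a\Delta}]$ and $\mathbb E[G(a)^2]\le e^v$. Moreover, $v\le4r^2\omega$.*

*Proof.* View $Y_j$ as the number of points in $[0,x_j]$ of a rate-one Poisson process whose first point is $\tau_j$. Given $\tau_j$, the variable $(Y_j-1)_+$ is Poisson with mean $(x_j-\tau_j)_+$. Thus
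$$\mathbb E[1-\xi_jg_a(Y_j)]=1-\rho_j^2+\rho_j^2\,\mathbb Ee^{-a(x_j-\tau_j)_+}=\mathbb Ee^{-aB_j(x_j-\tau_j)_+}.$$
Multiplying over $j$ proves the identity.

Next, $g=g_a(Y_j)$ lies in $[0,1]$, so
$$\mathbb E[(1-\xi_jg)^2]=1-2\rho_j^2\,\mathbb E[g]+\mathbb E[g^2]\le1+(1-\rho_j^2)\,\mathbb E[g^2].$$
Since $g_a\le g_r$, multiplying over $j$ gives the second-moment bound. Finally, $g_r(k)^2\le r^2k(k-1)$, so $\mathbb E[g_r(Y_j)^2]\le r^2x_j^2$. Now (5.1) gives the bound on $v$. □

Let $Z'$ be the pair's contribution to $Z$: it is $f$ if the pair is kept, and zero otherwise.

**Lemma 5.4.** *We have $\frac1{16}\mathbb E\min\{1,\sigma\Delta\}\le\mathbb Ef\le1$ and $0\le\mathbb EZ'\le\mathbb Ef$. If $P=Q$, then $\mathbb Ef=0$. If $\omega\le K$, then $\mathbb EZ'\ge\frac12\mathbb Ef$. In all cases,*
$$\mathbb E[Z'^2]\le36^L\big(4e^\theta r^2\omega+32\,\mathbb EZ'\big).$$

*Proof.* By Lemma 5.3, $\mathbb Ef=\mathbb E\,\Phi(e^{-r\Delta/L})$. The assertions about $\mathbb Ef$ follow from Lemma 5.2 and the inequality $1-e^{-y}\ge\frac12\min\{1,y\}$.

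The variable $V$ is independent of $f$, so $\mathbb EZ'=\Pr[V\le\theta]\,\mathbb Ef$. It is a sum of independent terms in $[0,1]$, and its mean is $2v$. If $\omega\le K$, this mean is at most $\theta/2$, so the pair is kept with probability at least $1/2$. In every case $\mathbb Ee^{-V}\le e^{-\mathbb EV/2}=e^{-v}$, and hence $\Pr[V\le\theta]\le e^{\theta-v}$.

For $a\le r\le\sigma$, Lemma 5.3 gives
$$\mathbb E[(G(a)-1)^2]\le e^v-1+2\,\mathbb E[1-e^{-a\Delta}]\le e^v-1+32\,\mathbb Ef.$$
Since $\sum_k\phi_k=0$, the triangle inequality in $L^2$ yields $\mathbb E[f^2]\le36^L(e^v-1+32\,\mathbb Ef)$. Multiply by $\Pr[V\le\theta]$, and use $e^{-v}(e^v-1)\le v\le4r^2\omega$. □

**Lemma 5.5.** *Suppose that $t\le n$, $\sigma t\le n$, $\omega\le K$, and the split domain has size at most $101n$. Then*
$$\mathbb EZ'=\Omega\big(\min\{1,\sigma t^2d^2/n\}\big).$$

*Proof.* Let $\psi_j=\min\{1,x_j\}\min\{1,\sigma x_j\}$ and $\Psi=\sum_j\rho_j^2\psi_j$. Restricting to the event $\tau_j\le x_j/2$ gives
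$$\mathbb E\big[1-e^{-\sigma(x_j-\tau_j)_+}\big]\ge(1-e^{-x_j/2})(1-e^{-\sigma x_j/2})\ge\psi_j/9.$$
Therefore $\mathbb E\min\{1,\sigma\Delta\}\ge1-\mathbb Ee^{-\sigma\Delta}\ge1-e^{-\Psi/9}$. By Lemma 5.4, it suffices to bound $\Psi$ from below.

If some $j$ has $\psi_j=1$ and $\rho_j^2>1/2$, then $\Psi>1/2$ and we are done. Otherwise (5.1) gives $\sum_{j:\psi_j=1}x_j^2\le8\omega$. When $\psi_j<1$, one of the two factors in
$$\sigma x_j^2/\psi_j=\max\{1,x_j\}\max\{1,\sigma x_j\}$$
equals one, so the product is at most $1+x_j+\sigma x_j$. Hence
$$\sigma\sum_jx_j^2/\psi_j\le101n+2t+2\sigma t+8\sigma K=O(n),$$
where we used $K\le2000t$, which holds because $t\le N$. By Cauchy–Schwarz and (5.1), $t^2d^2\le\Psi\sum_jx_j^2/\psi_j$. Thus $\Psi=\Omega(\sigma t^2d^2/n)$. □

### 5.3 Splitting and pairing

Write $d_k$ and $\omega_k$ for the values of $d$ and $\omega$ in the $k$th pair.

**Lemma 5.6.** *With probability at least $0.95$ over Steps 1 and 2, the following hold.*

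1. *The split domain has size at most $101n$.*
2. *$\sum_k\omega_k\le mK$.*
3. *If the collection is $\varepsilon$-far, then $\sum_{k:\omega_k\le K}d_k\ge\varepsilon m/20$.*

*Proof.* By Markov's inequality, item 1 fails with probability at most $0.01$.

Let $\bar D$ be the average of the distributions. Then $h_j$ is Poisson with mean $N\bar D(j)$, so $\mathbb E[1/(1+h_j)]\le1/(N\bar D(j))$. Given that the first member of a pair is $i$, its partner $i'$ satisfies $\mathbb ED_{i'}(j)\le2\bar D(j)$. Hence, for every $i$,
$$\mathbb E[\omega_k\mid i]=t^2\sum_jD_i(j)\,\mathbb E\frac{D_{i'}(j)}{1+h_j}\le\frac{2t^2}N=\frac K{1000}.\tag{5.2}$$
In particular, item 2 fails with probability at most $0.001$.

For item 3, let $R_i$ be the least radius of a closed $\ell_1$ ball around $D_i$ that contains more than half of the list. Any two of these balls intersect. If $i_0$ minimizes $R_i$, then $\|D_i-D_{i_0}\|_1\le2R_i$ for all $i$. For an $\varepsilon$-far collection, the average $\bar R$ of the radii therefore exceeds $\varepsilon/2$.

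Put $M=\lfloor m/2\rfloor$. For the $k$th pair, with first member $i(k)$, let $J_k=R_{i(k)}\mathbf 1[d_k\ge R_{i(k)}]$. At least half of the list is at distance at least $R_i$ from $D_i$, so $\mathbb EJ_k\ge\bar R/2$. Also $0\le J_k\le2$, and counting ordered quadruples of sources gives, for $k\ne l$,
$$\mathbb E[J_kJ_l]\le\frac{m(m-1)}{(m-2)(m-3)}(\mathbb EJ_1)^2.$$
By Chebyshev's inequality, $\sum_kJ_k\ge0.4M\bar R$ except with probability $O(1/(\varepsilon m))\le0.01$.

By (5.2), the sum $\sum_kR_{i(k)}\mathbf 1[\omega_k>K]$ has mean at most $M\bar R/1000$. It is therefore at most $0.1M\bar R$ except with probability $0.01$. When both bounds hold, the sum in item 3 is at least $0.3M\bar R\ge\varepsilon m/20$. □

### 5.4 Proof of Theorem 5.1

Condition on Steps 1 and 2, and assume the conclusions of Lemma 5.6. The contributions of the pairs are now independent. Put $X=mt^2\varepsilon^2/n$.

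*The mean.* For a collection in $\mathcal P_b$, at most $b$ pairs are unequal, so $\mathbb EZ\le b$ by Lemma 5.4.

Suppose that the collection is $\varepsilon$-far, and that $t\le n$ and $\sigma t\le n$. Among the pairs with $\omega_k\le K$, call those with $\sigma t^2d_k^2\ge n$ *large*. If the large pairs carry at least half of the sum in Lemma 5.6(3), there are at least $\varepsilon m/80$ of them. Otherwise, by Cauchy–Schwarz, the remaining pairs have $\sum d_k^2\ge\varepsilon^2m/1600$. Every pair has a nonnegative expected contribution, so in either case Lemma 5.5 gives
$$\mathbb EZ\ge c_0\min\{\varepsilon m,\sigma X\}\tag{5.3}$$
for an absolute constant $c_0\in(0,1]$.

*The parameters.* For a large absolute constant $C_0$, set
$$\beta=\max\{b,10^{10}\},\qquad m'=me^\ell+\frac{\beta^2}{\ell^3},\qquad s=C_0\left(S(m')+\frac1\varepsilon\sqrt{\frac{mn\beta}\ell}\right),$$
$$L=\lceil\ell/8\rceil,\qquad\sigma=\frac{4\beta}{c_0X},\qquad r=\frac\sigma L.$$
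For small $c$, (1.1) ensures that $4\beta\le c_0\varepsilon m$. In particular $m'\le2m^2$, and hence $t\le4C_0n/(n\varepsilon^4)^{1/3}$. Before running the algorithm, we enlarge $n$ by a constant factor, adding elements of probability zero, so that $t\le n$.

The choice of $s$ gives
$$X\ge C_0^2\beta/\ell,\qquad X^2N/t^2=s^2N\varepsilon^4/n^2\ge C_0^2m'.$$
Let $\eta=10^{-4}$. If $C_0$ is large enough in terms of $c_0$, then
$$\sigma\le\eta\ell,\qquad\sigma^2K\le\eta\beta^2/m'\le\eta\min\{\ell^3,\ \beta^2e^{-\ell}/m\}.\tag{5.4}$$
It follows that $r\le1$ and $\theta\le1024\eta\ell\le\ell/2$. It also follows that $\sigma t\le\sqrt{\ell^3N}\le n$, by (1.1). So (5.3) applies, and $\mathbb EZ\ge4\beta$ for every $\varepsilon$-far collection.

*The variance.* We have $36^L\le36e^{\ell/2}\le36\sqrt\beta$. By Lemma 5.4, Lemma 5.6(2) and (5.4),
$$\operatorname{Var}Z\le144\,e^\ell\sigma^2mK+1152\sqrt\beta\;\mathbb EZ\le144\,\eta\beta^2+1152\sqrt\beta\;\mathbb EZ.$$
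If $\mathbb EZ\le\beta$ or $\mathbb EZ\ge4\beta$, Chebyshev's inequality shows that $Z$ falls on the wrong side of $2\beta$ with probability at most $144\eta+1152/\sqrt\beta<0.03$.

The expected number of samples is at most $6s$, and stopping after $600s$ samples adds at most $0.01$ to the error probability. The total error is below $0.1$. Since $s=O(S(me^\ell)+F(\ell))$, the first assertion is proved.

*Small $\kappa$.* Run the same algorithm with $\beta=10^{10}$ and $\ell=1$, regardless of $b$. Then $s=O(S(m))$, and the variance bound and the analysis of far collections are unchanged. Now $L=1$ and $\Phi(y)=1-y$. Since $\mathbb E(x_j-\tau_j)_+\le x_j^2/2$, every pair satisfies
$$\mathbb Ef\le\sigma\,\mathbb E\Delta\le\frac\sigma2\sum_jx_j^2\le2\sigma t^2.$$
For a collection in $\mathcal P_b$, this gives $\mathbb EZ\le2b\sigma t^2=2\kappa\sigma X=8\kappa\beta/c_0$. Enlarging the domain multiplied $\kappa$ by only an absolute constant. So $\mathbb EZ\le\beta$ when $c$ is small enough, and the second assertion follows. □

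## References

[1] T. Batu, L. Fortnow, R. Rubinfeld, W. D. Smith, and P. White: Testing closeness of discrete distributions. *J. ACM*, 60(1), 2013.

[2] D. Blackwell and J. B. MacQueen: Ferguson distributions via Pólya urn schemes. *Ann. Statist.*, 1(2), 1973. See also [9].

[3] C. L. Canonne, A. Jain, G. Kamath, and J. Li: The price of tolerance in distribution testing. In *Proc. COLT*, 2022.

[4] A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen: Estimating minimum effect with outlier selection. *Ann. Statist.*, 49(1), 2021.

[5] A. Carpentier and N. Verzelen: Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.*, 47(1), 2019.

[6] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant: Optimal algorithms for testing closeness of discrete distributions. In *Proc. SODA*, 2014.

[7] I. Diakonikolas and D. M. Kane: A new approach for testing properties of discrete distributions. In *Proc. FOCS*, 2016. arXiv:1601.05557.

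[8] I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price: Optimal testing of discrete distributions with high probability. In *Proc. STOC*, 2021. arXiv:2009.06540.

[9] T. S. Ferguson: A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, 1(2), 1973.

[10] G. Kumar, Y. Pote, and J. Scarlett: A distribution testing approach to clustering distributions. arXiv:2512.08376.

[11] R. Levi, D. Ron, and R. Rubinfeld: Testing properties of collections of distributions. *Theory of Computing*, 9(8):295–347, 2013.

[12] M. Qiao and G. Valiant: Learning discrete distributions from untrusted batches. In *Proc. ITCS*, 2018.

[13] G. Valiant and P. Valiant: Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *Proc. STOC*, 2011.

[14] Y. Wu and P. Yang: Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47(2), 2019.
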